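# Distributed Multi-Task Relationship Learning in Õ(m + √κ) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task relationship learning fits one predictor per task together with a task covariance matrix. When the $m$ tasks are stored on different machines, its main cost is communication. Liu, Pan and Ho bounded this cost for a *fixed* covariance by $\tilde O(\kappa)$ rounds for smooth losses and $\tilde O(\Gamma/\epsilon)$ rounds for Lipschitz losses, where $\kappa$ and $\Gamma$ are condition parameters. We solve the whole problem, covariance included, to duality gap $\epsilon$ in $\tilde O(m+\sqrt\kappa)$ and $\tilde O(m+\sqrt{\Gamma/\epsilon})$ rounds respectively. A message consists of one $d$-dimensional vector and $O(m^2)$ scalars. Earlier worst-case bounds for the whole smooth problem are polynomial in $1/\epsilon$ or at least quadratic in $m$. Our method combines anchored operator splitting with an entropic barrier on a small subspace. We also prove that, at small inverse-polynomial accuracy, deterministic coordinate-free protocols need $\Omega(m+\sqrt\kappa)$ rounds, even when scalars are free.

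## 1 Introduction

Data from different users or organizations are often stored where they were collected. Multi-task learning can improve the predictor of each source by using the others. If the relationships between the sources are unknown, they must be learned as well. The convex formulation of Zhang and Yeung (2010) does this by optimizing jointly over a weight matrix $W$ and a task covariance $\Sigma=\Omega^{-1}$.

Liu, Pan and Ho (2017) proposed a parameter-server algorithm, DMTRL, which alternates between these two variables. Their main results, Theorems 8 and 9, bound the rounds of a single $W$-step. They give no rate for the joint problem. That problem is harder: eliminating $\Sigma$ leaves a squared nuclear norm, which is neither smooth nor strongly convex.

We show that learning $\Sigma$ adds only $\tilde O(m)$ rounds to the accelerated cost of one $W$-step, although $\Sigma$ has about $m^2/2$ free parameters. An approximate dual solution identifies $O(m)$ feature directions outside which the regularizer grows quadratically. We treat those directions by Newton's method and all others by operator splitting. Nesting the two methods would multiply their costs. We avoid this by showing that the Newton problem changes shape only when the splitting iteration contracts, and that the total contraction is small.

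The paper makes three contributions.

- We prove the two bounds in the last row of Table 1, with duality-gap certificates and with no dependence on the sample sizes (Theorems 6 and 7).
- We introduce a partial entropic smoothing under which the costs of path following and of splitting add (Theorem 3 and Lemma 4).
- We prove lower bounds showing that the terms $m$, $\sqrt\kappa$ and $\epsilon^{-1/2}$ are each necessary (Theorem 8).

| Method | $\Sigma$ | Smooth losses | Lipschitz losses |
|---|---|---|---|
| DMTRL | fixed | $\kappa$ | $\Gamma/\epsilon$ |
| Accelerated $W$-step | fixed | $\sqrt\kappa$ | $\sqrt{\Gamma/\epsilon}$ |
| Accelerated proximal gradient; ADMM | learned | $\sqrt{\kappa m/\epsilon}$ | $\sqrt{\Gamma m}/\epsilon$ |
| Cutting planes around accelerated $W$-steps | learned | $m^2\sqrt\kappa$ | $m^2\sqrt{\Gamma/\epsilon}$ |
| **This paper** | learned | $m+\sqrt\kappa$ | $m+\sqrt{\Gamma/\epsilon}$ |

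*Table 1: Rounds, up to logarithms, in the notation of Section 3. The last row uses $O(m^2)$ extra scalars per message. Its messages have the size $O(d)$ of DMTRL's if $d\ge m^2$, and for every $d$ under the squared loss.*

## 2 Related Work

**Fixed task relationships.** DMTRL and MOCHA (Smith et al., 2017) extend the CoCoA framework. Accelerated rates for a fixed quadratic regularizer appear in Wang et al. (2018) and Ma et al. (2021). Arjevani and Shamir (2015) and Hanzely et al. (2020) prove square-root lower bounds for consensus and personalized objectives.

**Nuclear-norm regularization.** The closest work on the joint problem is Wang, Kolar and Srebro (2016), whose distributed methods give the third row of Table 1. Linear convergence is known under additional conditions, such as strict complementarity (Zhou and So, 2017) or low-rank recovery assumptions (Kümmerle, Masak and Stöger, 2026). We need no such condition.

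**Problems with a low-dimensional block.** Gladin, Alkousa and Gasnikov (2021) and Xu (2020) run a cutting-plane method on a small block and an accelerated method on a large one. Applying this scheme to $\Sigma$ gives the fourth row. Fomin and Gasnikov (2026) show that accurate inner solves can be avoided for saddle-point problems. Cutting-plane bounds grow at least linearly with the dimension of the small block, which here is of order $m^2$.

**Tools.** Our outer loop is Halpern's (1967) iteration applied to a splitting operator of the type studied by Lions and Mercier (1979). Its analysis follows the successive-difference argument of Sabach and Shtern (2017). The smoothing adapts the entropic barrier of Bubeck and Eldan (2015). Its convexity comes from Knothe's (1957) coupling, in the spirit of McCann (1997). The lower bounds use Nemirovsky's (1992) rotation argument and Nesterov's (2018) tridiagonal chain.

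**Notation.** The Euclidean, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Columns of a matrix are written with the corresponding lowercase letter. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Problem Statement

Worker $i$ holds features $x^i_1,\dots,x^i_{n_i}\in\mathbb R^d$ and convex losses $l^i_j:\mathbb R\to\mathbb R$. As in Liu et al., we assume $l^i_j\ge0$ and $l^i_j(0)\le1$. Put
$$f_i(w)=\frac1{n_i}\sum_j l^i_j(w^\top x^i_j),\qquad F(W)=\sum_{i=1}^m f_i(w_i).$$
The goal is to minimize $F(W)+\frac\lambda2\operatorname{tr}(W\Sigma^{-1}W^\top)$ over $W$ and over $\Sigma\in\mathcal S=\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$. For singular $\Sigma$ the penalty is defined by its closure. For $W\ne0$ the best covariance is $(W^\top W)^{1/2}/\|W\|_*$ (Argyriou et al., 2008; Zhang and Yeung, 2010). The problem is therefore
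$$P^*=\min_W P(W),\qquad P=F+R,\qquad R(W)=\tfrac\lambda2\|W\|_*^2. \tag{1}$$

Let $h_i=\|\frac1{n_i}\sum_jx^i_jx^{i\top}_j\|_{\rm op}$. For $(1/\mu)$-smooth losses and for $L$-Lipschitz losses respectively, define
$$\kappa=\frac{\max_ih_i}{\lambda\mu},\qquad \Gamma=\frac{L^2\sum_ih_i}{\lambda}.$$
Then $F$ is $\kappa\lambda$-smooth or $\sqrt{\Gamma\lambda}$-Lipschitz. The bounds of Liu et al. contain the same quantities with $h_i$ multiplied by $\rho\sigma_{ii}$. With the $\rho$ of their Lemma 10, this factor equals one for fully correlated tasks.

In one *round*, the server and each worker exchange at most one vector in $\mathbb R^d$ and $O(m^2)$ scalars in each direction. We count communication only. Local computations, including the integrals below, are exact.

Exact alternation need not solve (1). Take $d=1$, $\lambda=1$, $f_1=\frac12(w-1)^2$ and $f_2=\frac12(2w-1)^2$. From $\Sigma=I/2$, the first $W$-step returns $(1/3,1/3)$. The covariance then has rank one and forces $w_1=w_2$ forever, whereas the optimum is $(1/2,2/5)$.

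## 4 Dual Form with Ω Free and Primal-Dual Certificates

For dual variables $\alpha$, let $B(\alpha)$ have columns $\frac1{n_i}\sum_j\alpha^i_jx^i_j$. Define
$$\ell_\alpha(W)=-\sum_i\frac1{n_i}\sum_j l^{i*}_j(-\alpha^i_j)-\langle B(\alpha),W\rangle .$$
This is an affine minorant of $F$, and it is concave in $\alpha$. The dual objective is
$$D(\alpha)=\min_W\{\ell_\alpha(W)+R(W)\}=\ell_\alpha(0)-R^*(B(\alpha)),$$
where
$$R^*(B)=\frac{\|B\|_{\rm op}^2}{2\lambda}=\max_{\Sigma\in\mathcal S}\frac{\operatorname{tr}(B\Sigma B^\top)}{2\lambda}.$$
Thus $D$ is the minimum over $\Sigma$ of the dual used by DMTRL. We have $D(\alpha)\le P^*\le P(0)\le m$ and $D(0)\ge0$. The gap $P(W)-D(\alpha)$ certifies accuracy for the joint problem.

**Lemma 1.** *For all $W,B$ there is $\Sigma\in\mathcal S$ such that*
$$R(W)+R^*(B)-\langle B,W\rangle\ge\tfrac\lambda2\|W-B\Sigma/\lambda\|^2 .$$
*Moreover, if $\Sigma$ attains the maximum defining $R^*(B)$, then $B\in\partial R(B\Sigma/\lambda)$.*

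In particular, the columns of a good primal solution lie close to the column space of a good dual solution.

## 5 The Proposed Methodology

### 5.1 The Overall Framework

Fix $0<\epsilon\le1$. The algorithm runs in phases, each of which halves a bound on the gap. A phase starts from a pair satisfying
$$P(\bar W)-D(\bar\alpha)\le\Delta\le m,\qquad D(\bar\alpha)\ge0. \tag{2}$$
Let $K=K(\Delta)$ be $\max\{1,\sqrt\kappa\}$ for smooth losses and $\max\{1,\sqrt{\Gamma/\Delta}\}$ for Lipschitz losses. Set
$$\Lambda=\ln\frac{e\,m\,K(\epsilon)}\epsilon,\qquad \tau=\frac{c\,\Delta}{m^2\Lambda},\qquad \delta=\frac{\tau}{Km},\qquad T=\lceil C_1K\rceil,$$
where $c$ is a small and $C_1$ a large absolute constant. Rescaling $W$ changes neither $\kappa$ nor $\Gamma$. Within a phase we may therefore assume
$$\lambda=1/K,\qquad F\text{ is }K\text{-smooth or }\sqrt{K\Delta}\text{-Lipschitz}. \tag{3}$$

The workers keep one copy $W$ of the weights and the server keeps another, $W'$. Write $x=(W,W')$ and $g(x)=F(W)+R(W')$. Let $J$ swap the two copies, and let $\mathcal L=\{x:Jx=x\}$.

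Put $\bar B=B(\bar\alpha)$. Let $V$ be the span of the columns of $\bar W$ and $\bar B$, and let $\Pi$ project onto $V^\perp$. We decompose $x=(a,v)$ into a *head* $a$, with columns in $V$, and a *tail* $v$, with columns in $V^\perp$. The space $\mathcal A$ of heads is $J$-invariant and has dimension at most $4m^2$. Newton's method makes the heads of the two copies agree, and the outer loop reconciles their tails.

> **Algorithm 1.** Start with $\bar W=0$, $\bar\alpha=0$, $\Delta=m$. While $\Delta>\epsilon$:
>
> 1. Broadcast an orthonormal basis of $V$. Set $u_1=0$.
> 2. For $t=1,\dots,T$:
>    - Solve the head problem (5) at $u_t$ to the accuracy of Theorem 3(c), obtaining $\hat s$.
>    - Collect the tail $\hat v$ of the response $x(\hat s,u_t)$.
>    - Set $y_t=J(2\hat v-u_t)$ and $u_{t+1}=\frac t{t+1}y_t$.
> 3. Write the last response as $x(\hat s,u_T)=(W,W')$ and $p(\hat s,u_T)=(-B,B')$. The workers compute a dual solution $\alpha^\circ$ of the separable problem $\min_Z F(Z)+\langle B,Z\rangle+\delta\|Z\|^2$, and send $\ell_{\alpha^\circ}$.
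> 4. The server finds $\eta\in[0,1]$ maximizing $\min_Z(\eta\ell_{\alpha^\circ}+(1-\eta)\ell_{\bar\alpha}+R)(Z)$. Set $\bar\alpha\leftarrow\eta\alpha^\circ+(1-\eta)\bar\alpha$, $\bar W\leftarrow W'$ and $\Delta\leftarrow\Delta/2$.
>
> Output $\bar W$, its optimal covariance, and $\bar\alpha$.

### 5.2 The Local Subproblem

Let $\mathcal N$ be the centered Gaussian measure on $\mathcal A$ with covariance $(\tau/\delta)I$. For a head $s$ and a tail $u$, define
$$e(a,u)=\min_v\Big\{g(a,v)+\tfrac12\|v-u\|^2\Big\},\qquad 
\Phi(s,u)=\tau\ln\int \exp\frac{\langle s,a\rangle-e(a,u)}{\tau}\,d\mathcal N(a). \tag{4}$$
Let $X$ have density proportional to this integrand with respect to $\mathcal N$, and let $Y$ be the minimizer in $e(X,u)$. The law of $X$ is log-concave. The *response* to $(s,u)$ is
$$x(s,u)=(\mathbb EX,\mathbb EY),\qquad p(s,u)=(s,\,u-\mathbb EY).$$

We have $\nabla_s\Phi=\mathbb EX$ and $\nabla^2_s\Phi=\operatorname{Cov}(X)/\tau$. The function $g$ is a sum over the workers and the server, so the law of $(X,Y)$ is a product. Each worker computes the mean and covariance of its own block of $X$, which has dimension at most $2m$. Hence one round suffices for a Newton step on the *head problem*
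$$s(u)=\arg\min\{\Phi(s,u):s\in\mathcal A\cap\mathcal L^\perp\}. \tag{5}$$
The minimizer exists and is unique because $\mathcal N$ has full support.

Write $x(u)=(a,v)$ and $p(u)=(s,q)$ for the response at $s(u)$. Then
$$a\in\mathcal L,\qquad s\in\mathcal L^\perp,\qquad v+q=u. \tag{6}$$
Step 2 is an inexact Halpern iteration for the map $N(u)=J(v-q)$. Define the *dissipation*
$$\chi(u,u')=\tau^{-1}\langle x(u)-x(u'),\,p(u)-p(u')\rangle .$$
By (6) the heads contribute nothing to this inner product, so
$$\tau\chi(u,u')=\langle v-v',q-q'\rangle=\tfrac14\big(\|u-u'\|^2-\|N(u)-N(u')\|^2\big). \tag{7}$$

For the squared loss, each worker's part of $e$ is quadratic, with a Hessian in $a$ that is fixed during the phase. It can be sent once, in $\dim V$ rounds. The server then computes the covariances itself, and all messages have size $O(d)$.

## 6 Convergence Analysis

Section 6.1 bounds the Newton work in terms of dissipation. Section 6.2 bounds the total dissipation and derives the main theorems. Section 6.3 gives lower bounds. Proofs not given here are in the Appendix.

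### 6.1 Local Subproblem Convergence

The responses are subgradient pairs of a smoothed objective,
$$\tilde g(a,v)=\inf\Big\{\mathbb Eg(X,Y)+\tfrac12\mathbb E\|Y-v\|^2+\tau\,\mathrm{KL}(X\|\mathcal N):\ \mathbb EX=a,\ \mathbb EY=v\Big\}, \tag{8}$$
where $(X,Y)$ ranges over square-integrable random pairs. Define $\tilde F$ and $\tilde R$ in the same way.

**Lemma 2.** *The following hold for $g$, and likewise for $F$ and for $R$.*

*(a) The function $\tilde g(a,v)-\frac\delta2\|a\|^2$ is convex.*

*(b) $\Phi(s,u)=\max_{a,v}\{\langle s,a\rangle-\tilde g(a,v)-\frac12\|v-u\|^2\}$, and $p(s,u)\in\partial\tilde g(x(s,u))$.*

*(c) $g(x)\le\tilde g(x)\le g(x)+\delta\|x\|^2+\omega$, where $\omega=Cm^2\tau\ln(em/\delta)$.*

*(d) If two responses satisfy $\langle x-x',p-p'\rangle\le\tau$, their laws satisfy $\operatorname{Cov}(X')\preceq C\operatorname{Cov}(X)$.*

Part (d) is the central fact. With little dissipation, the law of $X$ may translate by many standard deviations, but its covariance changes by at most a constant factor. Translation can be predicted by linear extrapolation.

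Call $s$ *accurate for $u$* if the Newton decrement of $\Phi(\cdot,u)/\tau$ on $\mathcal A\cap\mathcal L^\perp$ at $s$ is at most a small absolute constant $c_1$.

**Theorem 3.**

*(a) An accurate point for $u=0$ can be found in $O(m\Lambda^{5/2})$ rounds.*

*(b) Suppose $\|u-u'\|^2\le C\Delta$. From an accurate point for $u$, one for $u'$ can be found in $O((1+\sqrt{\chi(u,u')})\Lambda)$ rounds.*

*(c) From an accurate point for $u$, another $O(\Lambda)$ rounds give $\hat s\in\mathcal A\cap\mathcal L^\perp$ with $\|x(\hat s,u)-x(u)\|\le\sqrt\Delta\,T^{-3/2}$.*

### 6.2 Primal-Dual Convergence Analysis

**Lemma 4.** *In every phase:*

*(a) $\|u_{t+1}-u_t\|^2\le C\Delta/t$ and $\|u_t-N(u_t)\|^2\le C\Delta/t$ for all $t\le T$;*

*(b) $\sum_{t<T}\sqrt{\chi(u_t,u_{t+1})}\le C\sqrt{\Delta/\tau}\,\ln(2T)$;*

*(c) $g(x(u_T))\le D(\bar\alpha)+C\Delta$.*

**Lemma 5.** *For suitable absolute constants $c$ and $C_1$, the pair produced by a phase satisfies (2) with $\Delta/2$ in place of $\Delta$.*

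**Theorem 6 (smooth losses).** *If all losses are $(1/\mu)$-smooth, Algorithm 1 returns a pair with $P(\bar W)-D(\bar\alpha)\le\epsilon$ after*
$$O\big(\sqrt\kappa\,\Lambda^2+m\,\Lambda^{7/2}\big)$$
*rounds. Only $O((m+\sqrt\kappa)\log(2m/\epsilon))$ of them carry a $d$-dimensional vector.*

**Theorem 7 (Lipschitz losses).** *If all losses are $L$-Lipschitz, Algorithm 1 returns a pair with $P(\bar W)-D(\bar\alpha)\le\epsilon$ after*
$$O\big(\sqrt{\Gamma/\epsilon}\;\Lambda+m\,\Lambda^{7/2}\big)$$
*rounds. Only $O(\sqrt{\Gamma/\epsilon}+m\log(2m/\epsilon))$ of them carry a $d$-dimensional vector.*

*Proof of Theorems 6 and 7.* Lemma 5 gives correctness after $\lceil\log_2(m/\epsilon)\rceil$ phases. A phase exchanges $O(m+K)$ vectors with each worker: the basis of $V$, two vectors per outer iteration, and the final minorant.

Since $\sqrt{\Delta/\tau}=O(m\sqrt\Lambda)$, Theorem 3 and Lemma 4 bound the Newton rounds of a phase by
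$$O\Big(m\Lambda^{5/2}+\Lambda\Big(T+\sum_{t<T}\sqrt{\chi(u_t,u_{t+1})}\Big)\Big)=O(K\Lambda+m\Lambda^{5/2}).$$
Now sum over the phases. In the smooth case $K$ is constant. In the Lipschitz case the values $\sqrt{\Gamma/\Delta}$ form a geometric sequence with sum $O(\sqrt{\Gamma/\epsilon})$. ∎

### 6.3 Effect of Learning the Task Relationships on the Convergence Rate

Call a deterministic protocol *coordinate-free* if it has the following form.

- Each party keeps a list of vectors. A worker starts with its features, and the server starts with none.
- Every vector that a party sends or outputs is a linear combination of its list.
- Its coefficients, scalar messages and decisions are arbitrary functions of its losses, the Gram matrix of its list, and the scalars it has received.

The server outputs $W$. Algorithm 1 has this form, because all its operations commute with orthogonal transformations of $\mathbb R^d$. The model allows unlimited local computation and any finite number of scalars.

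**Theorem 8.** *Suppose a coordinate-free protocol exchanges at most $T$ vectors with worker 1. In each case below, for every sufficiently large $d$, there is an instance with $h_i\le1$ on which the output has the stated error.*

*(a) For the squared loss, $\kappa=1$ and $m\ge4T+10$: $\;P(W)-P^*\ge 1/(16m^4)$.*

*(b) For the squared loss, any $\kappa\ge1$ and $m\ge2$: $\;P(W)-P^*\ge e^{-10(4T+9)/\sqrt\kappa}/(768\kappa^2)$.*

*(c) For the absolute loss, $\Gamma=2$ and $m\ge2$: $\;P(W)-P^*\ge1/(768(4T+9)^2)$.*

Consequently, if $\epsilon$ is at most a small constant times $(m\kappa)^{-4}$, instances with condition number at most $\kappa$ require $\Omega(m+\sqrt\kappa\log(1/\epsilon))$ rounds. In this range Theorem 6 is optimal among coordinate-free protocols up to powers of $\Lambda$.

Part (a) isolates the price of learning the relationships. At $\kappa=1$, proximal gradient descent solves any fixed-covariance problem in $O(\log(m/\epsilon))$ rounds, while the joint problem needs $\Omega(m)$.

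## 7 Conclusion and Future Work

At high accuracy, the round complexity of multi-task relationship learning with smooth losses is $\tilde\Theta(m+\sqrt\kappa)$ among coordinate-free protocols. For Lipschitz losses, $\tilde O(m+\sqrt{\Gamma/\epsilon})$ rounds suffice.

These results concern communication. The algorithm computes moments of log-concave distributions, and we make no claim about its running time. We do not know whether the $O(m^2)$ extra scalars can be removed for non-quadratic losses when $d<m^2$. The lower bounds do not cover randomized or coordinate-dependent protocols, and their instances bound $h_i$ rather than the norms of individual features.

# Appendix

## A Technical Lemmas

Write $H$ for differential entropy. The first two lemmas are known.

**Lemma 9.** *Let $\xi$ be a real log-concave random variable with standard deviation $\sigma>0$. Then $|\mathbb E(\xi-\mathbb E\xi)^3|\le2\sigma^3$ (Bubeck and Eldan, 2015), and the density of $\xi$ is at most $1/\sigma$ (Lovász and Vempala, 2007).*

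The first bound says that the logarithmic Laplace transform of a log-concave measure is self-concordant. The second, together with the Gaussian maximum-entropy property, gives $0\le H(\xi)-\ln\sigma\le\frac12\ln(2\pi e)$. It also gives $\sigma\le2\mathbb E\xi$ when $\xi\ge0$.

**Lemma 10** (Nesterov, 2018, §§5.1–5.2). *There are absolute constants $c_0,C$ with the following property. Let $\Psi$ be standard self-concordant with positive definite Hessian, and let $\|\cdot\|_\theta$ be its Hessian norm at $\theta$.*

*(a) Let $\theta^*$ minimize $\Psi$. If one of $\|\theta-\theta^*\|_{\theta^*}$, $(\Psi(\theta)-\Psi(\theta^*))^{1/2}$ and the Newton decrement at $\theta$ is at most $c_0$, then all three agree within a factor $C$. Newton's method then converges quadratically from $\theta$.*

*(b) If one of $\|\theta-\theta'\|_\theta$ and $\langle\nabla\Psi(\theta)-\nabla\Psi(\theta'),\theta-\theta'\rangle^{1/2}$ is at most $c_0$, then they agree within a factor $C$. The norms at $\theta$ and $\theta'$ then agree within a factor $2$.*

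**Lemma 11 (coupling).** *Let $X_0,X_1$ have finite second moments and finite entropies, and let $\theta$ be a unit vector. There is a coupling such that $X_t=(1-t)X_0+tX_1$ satisfies $H(X_t)\ge(1-t)H(X_0)+tH(X_1)$ for $t\in[0,1]$, and*
$$H(X_{1/2})\ge\frac{H(X_0)+H(X_1)}2+\ln\cosh\frac{H(\langle\theta,X_1\rangle)-H(\langle\theta,X_0\rangle)}2 .$$

*Proof.* Take $\theta$ as the first coordinate direction. Successive conditional quantile functions give $X_j=G_j(U)$, where $U$ is uniform on the unit cube and $G_j$ is triangular, with $G_j^k$ increasing in $U_k$. For such a map, the chain rule for entropy gives $H(G(U))=\mathbb E\sum_k\ln\partial_kG^k(U)$.

Use the same $U$ for both maps. The map $(1-t)G_0+tG_1$ has the same triangular form, so the first claim follows from concavity of the logarithm. At $t=1/2$, the surplus in the term $k=1$ is $\mathbb E\ln\cosh\big(\frac12\ln(\partial_1G_1^1/\partial_1G_0^1)\big)$. Apply Jensen's inequality to the convex function $\ln\cosh$. ∎

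**Lemma 12 (tracking).** *Let $\Psi_r$, $r\in[0,1]$, be finite self-concordant functions with positive definite Hessians. Let $\theta_r$ be their minimizers and $\|\cdot\|_r$ the Hessian norms there. Suppose there are a number $M\ge0$ and a nonnegative function $\chi$ of intervals such that:*

*(i) if $I$ is split into $n$ equal parts, their values of $\chi$ sum to at most $\chi(I)/n$;*

*(ii) if $\chi=\chi([r,r'])$ is below an absolute constant, then $\|\cdot\|_r$ and $\|\cdot\|_{r'}$ agree within a factor $C$, and $\|\theta_r-2\theta_{(r+r')/2}+\theta_{r'}\|_{r'}\le C\sqrt\chi$;*

*(iii) if $M(r'-r)$ is also below an absolute constant, then $\|\theta_r-\theta_{r'}\|_{r'}\le C(\sqrt\chi+M(r'-r))$.*

*For a small enough absolute constant $c_1$, a point with decrement at most $c_1$ for $\Psi_0$ can be turned into one for $\Psi_1$ in $O((1+\sqrt{\chi([0,1])})\log(2+M))$ Newton steps. The values of $\chi$ need not be known.*

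*Proof.* Choose $j=O(\log(2+M))$ with $2^{-j}M\le c_1$. An *attempt* on $[r,r+l]$ starts from a point $\hat\theta_r$ with decrement at most $c_1$. It visits the parameters $r+2^{-j}l,\ r+2^{-j+1}l,\dots,r+l$ in order and runs a fixed number of Newton steps at each.

At the first parameter, Newton's method starts from $\hat\theta_r$. At each later parameter $r+2b$, it starts from $2\hat\theta_{r+b}-\hat\theta_r$. The attempt succeeds if the final decrement is at most $c_1$.

Suppose $\chi([r,r+l])\le c_1^2$. By (i), the same bound holds on each visited initial subinterval. By (ii), (iii) and induction, every starting point is within $Cc_1$ of the corresponding minimizer in its Hessian norm. For small $c_1$, Lemma 10(a) restores decrement at most $c_1$ in a fixed number of steps. So the attempt succeeds.

Attempt $[0,1]$ first. After a failure, treat the left half and then the right half recursively. By (i), at most $\min\{2^k,\ \chi([0,1])/(c_1^22^k)\}$ attempts fail at depth $k$. These numbers sum to $O(\sqrt{\chi([0,1])})$. The number of attempts is one plus twice the number of failures. ∎

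For the lower bounds, let $\xi_0,\dots,\xi_{2n+1}$ be orthonormal, and put $z_j=(\xi_j-\xi_{j+1})/\sqrt2$ for $1\le j\le2n$. The matrices
$$Z_1=[z_1,z_3,\dots,z_{2n-1}],\qquad Z_2=[z_2,z_4,\dots,z_{2n}]$$
have orthonormal columns, and $Z_1^\top Z_2$ is bidiagonal. For orthogonal matrices $O_1,O_2$ with $O_1e_1=e_1$, set $A_k=Z_kO_k^\top$.

**Lemma 13 (rotation).** *Fix all losses. Suppose the features of worker 1 are fixed linear combinations of $\xi_0$ and the columns of $A_1$, and all other features are fixed combinations of $\xi_0$ and the columns of $A_2$. If a coordinate-free protocol exchanges at most $T$ vectors with worker 1 and $n\ge4T+9$, then for some $O_1,O_2$ its outputs $w_1,w_2$ lie in $\operatorname{span}(\xi_0,\dots,\xi_n)$.*

*Proof.* Every vector in the run has the form $b\xi_0+A_1a+A_2a'$. Call a vector *crossing* if worker 1 sends or receives it. At worker 1, every coefficient $a'$ is a combination of those of crossing vectors. At all other parties, the same holds for $a$. Hence the run depends on $O_1,O_2$ only through the products $Ga'$ and $G^\top a$ for crossing vectors, where $G=O_1Z_1^\top Z_2O_2^\top$.

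Choose the columns of $O_1,O_2$ during the run. After $t$ crossings, maintain that the first $2t+1$ columns of each are fixed, and that all crossing coefficients lie in the span of the first $2t$. Since $Z_1^\top Z_2$ is bidiagonal, all required products are then determined. At the next crossing, choose column $2t+2$ of each matrix so that the new coefficient is spanned, and choose column $2t+3$ arbitrarily.

Treat the two outputs as two more crossings. They then lie in $\operatorname{span}(\xi_0,z_1,\dots,z_{4T+8})$. ∎

## B Technical Proofs

### B.1 Proof of Lemma 1

Let $\Sigma$ be optimal for $W$. Then $W=M\Sigma^{1/2}$ for a matrix $M$ with $\|M\|=\|W\|_*$. The left side of the inequality is at least
$$\tfrac\lambda2\|M\|^2+\tfrac1{2\lambda}\|B\Sigma^{1/2}\|^2-\langle B\Sigma^{1/2},M\rangle=\tfrac\lambda2\|M-B\Sigma^{1/2}/\lambda\|^2 .$$
Multiplying on the right by $\Sigma^{1/2}$ does not increase the norm, which proves the inequality.

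For the second claim, $B\Sigma/\lambda$ is the gradient of an active quadratic in the maximum defining $R^*$. Hence it belongs to $\partial R^*(B)$. ∎

### B.2 Proof of Lemma 2

(a) Up to a constant, the objective in (8) minus $\frac\delta2\|a\|^2$ equals
$$\mathbb Eg(X,Y)+\tfrac12\mathbb E\|Y-\mathbb EY\|^2+\tfrac\delta2\mathbb E\|X-\mathbb EX\|^2-\tau H(X).$$
Given two admissible pairs with finite objective, couple $X_0,X_1$ by Lemma 11, and draw each $Y_j$ from its conditional law given $X_j$. Along the linear interpolation of the pairs, the first three terms are convex. Lemma 11 controls the fourth.

(b) Consider maximizing
$$\mathbb E\big[\langle s,X\rangle-g(X,Y)-\tfrac12\|Y-u\|^2\big]-\tau\,\mathrm{KL}(X\|\mathcal N).$$
By the Gibbs variational principle, the value is $\Phi(s,u)$, attained by the pair of Section 5.2. That pair is square-integrable because $g$ is nonnegative and grows at most quadratically.

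Now split $\mathbb E\|Y-u\|^2=\mathbb E\|Y-\mathbb EY\|^2+\|\mathbb EY-u\|^2$ and optimize first with the means fixed. This gives the formula, with maximizer $x(s,u)$. It also shows that the pair attains the infimum in (8). Since $\tilde g$ is convex, the optimality condition at the maximizer is $p(s,u)\in\partial\tilde g(x(s,u))$.

(c) The lower bound is Jensen's inequality. For the upper bound, take $Y=v$ and $X=a+E$, where $E$ is centered Gaussian on $\mathcal A$ with covariance $(\tau\delta/m^2)I$. Since $\delta\le1$,
$$\mathbb E\|E\|^2\le4\tau\delta,\qquad \tau\,\mathrm{KL}(X\|\mathcal N)\le\tfrac\delta2\|a\|^2+4m^2\tau\ln(m/\delta).$$
By (3), the perturbation increases $F$ in expectation by at most $2K\tau\delta$ or $2\sqrt{K\Delta\tau\delta}$. Both are at most $2\tau$. For the server's part $E'$ of $E$, the bounds $\lambda\le1$ and $\|\cdot\|_*\le\sqrt m\|\cdot\|$ give
$$R(W'+E')-R(W')\le m\|W'\|\|E'\|+\tfrac m2\|E'\|^2\le\tfrac\delta2\|W'\|^2+\tfrac{m^2}\delta\|E'\|^2 .$$
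Taking expectations and adding proves the claim.

(d) The subgradient inequalities give
$$\tfrac12\big(\tilde g(x)+\tilde g(x')\big)-\tilde g\big(\tfrac{x+x'}2\big)\le\tfrac14\langle x-x',p-p'\rangle\le\tfrac\tau4 .$$
Both responses attain (8). Fix a unit vector $\theta$ and repeat the argument of (a) with the second inequality of Lemma 11. It shows that the left side is at least
$$\tau\ln\cosh\tfrac12\big(H(\langle\theta,X'\rangle)-H(\langle\theta,X\rangle)\big).$$
So the two entropies differ by at most $C$. Both marginals are log-concave, and by Lemma 9 their variances agree within a factor $C$. This holds for every $\theta$. ∎

### B.3 Proof of Theorem 3

We first record two consequences of (2). Put $\bar x=(\bar W,\bar W)\in\mathcal A\cap\mathcal L$ and $\bar p=(-\bar B,\bar B)\in\mathcal A\cap\mathcal L^\perp$. Since $F\ge\ell_{\bar\alpha}$ and $\Pi\bar B=0$, Lemma 1 gives
$$g(x)-\langle\bar p,x\rangle-D(\bar\alpha)\ge\tfrac\lambda2\|\Pi W'\|^2\qquad\text{for all }x=(W,W'). \tag{9}$$
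Next, $P(\bar W)\le2m$ gives $\delta\|\bar x\|^2\le8\tau$. Also $\tau\le\omega\le Cc\,(1+\ln(1/c))\Delta$. For small $c$, Lemma 2(c) therefore yields
$$\tilde g(\bar x)\le g(\bar x)+\Delta\le D(\bar\alpha)+2\Delta. \tag{10}$$
The first inequality in (10) is witnessed by the Gaussian $X^\circ$ centered at $\bar x$ from the proof of Lemma 2(c).

If $\mathcal A=\{0\}$ there is nothing to solve, so assume otherwise.

**(a)** For $\theta\in\mathcal A\cap\mathcal L^\perp$ and $\beta>0$, define
$$\Psi(\theta,\beta)=\ln\int\!\!\int_{z\ge e(a,0)}\exp(\langle\theta,a\rangle-\beta z)\,dz\,d\mathcal N(a).$$
By Lemma 9, $\Psi$ is jointly self-concordant. At $\beta=1/\tau$ it equals $\Phi(\tau\theta,0)/\tau$ plus a constant. A Newton step in $\theta$ takes one round for every $\beta$.

Let $(X,z)$ have the normalized law at the minimizer $\theta_\beta$ of $\Psi(\cdot,\beta)$. Put $\zeta(\beta)=\mathbb Ez=\mathbb Ee(X,0)+1/\beta$. We have $\mathbb EX\in\mathcal L$, so (9) gives $\mathbb Ee(X,0)\ge D(\bar\alpha)$.

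By the Gibbs principle, $X$ minimizes $\mathbb Ee(X,0)+\mathrm{KL}(X\|\mathcal N)/\beta$ among laws with mean in $\mathcal L$. Compare it with $X^\circ$. The quantities $\mathbb Eg(X^\circ,0)-g(\bar x)$ and $\tau\,\mathrm{KL}(X^\circ\|\mathcal N)$ are nonnegative and sum to at most $\Delta$. For $\beta\le1/\tau$ we obtain $\mathbb Ee(X,0)\le g(\bar x)+\Delta/(\tau\beta)$, and hence
$$0\le\zeta(\beta)-D(\bar\alpha)\le\frac{3\Delta}{\tau\beta}. \tag{11}$$

Apply Lemma 12 to each interval $[\beta,2\beta]\subset(0,1/\tau]$, parametrized linearly, with
$$\chi([\beta',\beta''])=(\beta''-\beta')(\zeta(\beta')-\zeta(\beta'')).$$
This is the gradient inner product of Lemma 10(b) between $(\theta_{\beta'},\beta')$ and $(\theta_{\beta''},\beta'')$, so it is nonnegative. The three conditions hold as follows.

- Condition (i) holds by telescoping.
- Condition (ii) follows from Lemma 10(b), since the second difference has zero $\beta$-component.
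- For (iii), the Hessian norm of $(0,\beta''-\beta')$ is $(\beta''-\beta')\operatorname{sd}(z)$, and $\operatorname{sd}(z)\le2\zeta$. By (11) and the triangle inequality we may take $M=8m/\tau$.

By (11), $\chi([\beta,2\beta])\le3\Delta/\tau$. Each doubling of $\beta$ therefore costs $O(m\Lambda^{3/2})$ rounds.

It remains to start the path. Since $e\ge0$, we have $\Psi(0,\beta)\le-\ln\beta$. Jensen's inequality gives $\Psi(\theta,\beta)\ge-\ln\beta-\beta\,\mathbb E_{\mathcal N}\,g(a,0)$ for every $\theta$. By (3) and nonnegativity, $F(W)\le2m+K\|W\|^2$, so $\mathbb E_{\mathcal N}\,g(a,0)\le CK^2m^4$.

Thus $\theta=0$ has decrement at most $c_1$ once $\beta$ is below a small constant times $K^{-2}m^{-4}$. Starting from such a $\beta$ of the form $2^{-j}/\tau$, we need $j=O(\Lambda)$ doublings.

**(b)** We use the following observation. Suppose $(s',q')$ is an $\eta$-subgradient of $\tilde g$ at $x'=(a',v')$, with $a'\in\mathcal L$ and $s'\in\mathcal L^\perp$. Then, for every tail $w$,
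$$\Phi(s',w)-\Phi(s(w),w)\le\eta+\tfrac12\|w-v'-q'\|^2 . \tag{12}$$
Indeed, inserting the subgradient inequality into Lemma 2(b) gives
$$\Phi(s',w)\le\eta-\tilde g(x')+\tfrac12\|q'\|^2-\langle q',w-v'\rangle.$$
Evaluating the maximand of Lemma 2(b) at $x'$ gives $\Phi(s(w),w)\ge-\tilde g(x')-\frac12\|v'-w\|^2$. Subtracting proves (12).

Let $u_r=(1-r)u+ru'$. Apply Lemma 12 to $\Psi_r=\Phi(\cdot,u_r)/\tau$, with $\chi([r,r'])=\chi(u_r,u_{r'})$. This is nonnegative by Lemma 2(a,b).

For (i), let the increments of $u$ and $q$ over an interval be $U$ and $Q$. By (7), $\tau\chi=\langle Q,U\rangle-\|Q\|^2$. If $Q_1,\dots,Q_n$ are the increments over $n$ equal parts, then
$$\sum_k\big(\langle Q_k,U/n\rangle-\|Q_k\|^2\big)\le\tfrac1n\big(\langle Q,U\rangle-\|Q\|^2\big).$$

For (ii), Lemma 2(d) compares the Hessian norms. Averaging the subgradient inequalities at the two endpoints shows that the average of the $p$'s is a $(\tau\chi/4)$-subgradient at the average of the $x$'s. Their tails sum to $u_{(r+r')/2}$. By (12), the average of $s(u_r)$ and $s(u_{r'})$ minimizes $\Psi_{(r+r')/2}$ up to $\chi/4$. Lemma 10(a) bounds the second difference by $C\sqrt\chi$ in the midpoint norm. By (i) and Lemma 2(d), that norm is comparable to the one at $r'$.

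For (iii), (12) with $\eta=0$ shows that $s(u_r)$ minimizes $\Psi_{r'}$ up to $\|u_r-u_{r'}\|^2/(2\tau)$. So we may take $M=\|u-u'\|/\sqrt\tau$, for which $\log(2+M)=O(\Lambda)$.

**(c)** Let $(\hat x,\hat p)$ be the response at $(\hat s,u)$, and $(x,p)$ the response at $(s(u),u)$. Lemma 2(a) gives $\langle\hat x-x,\hat p-p\rangle\ge\delta\|\hat a-a\|^2$. Since $\hat q-q=-(\hat v-v)$ and $\delta\le1$,
$$\delta\|\hat x-x\|^2\le\langle\hat a-a,\hat s-s(u)\rangle .$$
By Lemma 10, the right side is at most $C\tau$ times the squared decrement at $\hat s$. It suffices to reduce the squared decrement to $\Delta/(CKmT^3)$, which takes $O(\Lambda)$ Newton steps. ∎

### B.4 Proof of Lemma 4

For the exact response at any $u$, (6) gives $\langle v,q\rangle=\langle p,x-\bar x\rangle$ and $\langle\bar p,x\rangle=0$. By Lemma 2, (10) and (9),
$$\tfrac14\big(\|u\|^2-\|N(u)\|^2\big)=\langle v,q\rangle\ge\tilde g(x)-\tilde g(\bar x)\ge g(x)-D(\bar\alpha)-2\Delta\ge-2\Delta. \tag{13}$$
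Theorem 3(c) gives $\|y_t-N(u_t)\|\le2\sqrt\Delta\,T^{-3/2}$. Since $u_1=0$ and $\|u_{t+1}\|\le\|y_t\|$, induction yields
$$\|y_t\|\le\sqrt{8\Delta t}+2t\sqrt\Delta\,T^{-3/2}\le5\sqrt{\Delta t}.$$

Put $\varphi_t=t\|u_{t+1}-u_t\|$ and $\chi_t=\chi(u_t,u_{t+1})$. The update rule gives
$$(t+1)(u_{t+2}-u_{t+1})=t(y_{t+1}-y_t)+\frac{y_{t+1}}{t+2}.$$
Combining this with (7), we get for $t<T$
$$\varphi_{t+1}\le\sqrt{\varphi_t^2-4\tau t^2\chi_t}+9\sqrt{\Delta/t}. \tag{14}$$

As $\varphi_1\le3\sqrt\Delta$, summing (14) gives $\varphi_t\le C\sqrt{\Delta t}$. Together with $u_t-y_t=u_t-u_{t+1}-y_t/(t+1)$, this proves (a).

Squaring (14) now gives $\varphi_{t+1}^2\le\varphi_t^2-4\tau t^2\chi_t+C\Delta$. Hence $\sum_{t\le n}t^2\chi_t\le Cn\Delta/\tau$ for every $n<T$. By Cauchy–Schwarz, the sum of $\sqrt{\chi_t}$ over any dyadic range of indices is at most $C\sqrt{\Delta/\tau}$. This proves (b).

Finally,
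$$\|u_T\|^2-\|N(u_T)\|^2\le\|u_T-N(u_T)\|\,\big(\|u_T\|+\|N(u_T)\|\big)\le C\Delta .$$
Inserting this in (13) proves (c). ∎

### B.5 Proof of Lemma 5

First consider the exact response $x=(W,W')$, $p=(-B,B')$ at $u_T$. By (6),
$$u_T-N(u_T)=(I-J)x+(I+J)p,$$
and the two terms are orthogonal. So Lemma 4(a) bounds $W-W'$ and $B-B'$. Lemma 4(c) gives $R(W')\le Cm$ and, with (9), bounds $\Pi W'$. Altogether,
$$\|W-W'\|^2+\|B-B'\|^2\le \frac{C\Delta}T,\qquad \|\Pi W'\|^2\le CK\Delta,\qquad \|W\|^2+\|W'\|^2\le CKm. \tag{15}$$

By Theorem 3(c), the computed response also satisfies (15). It satisfies $B-B'=\Pi(B-B')$ as well, because $\hat s\in\mathcal L^\perp$. From now on, $W,W',B,B'$ denote the computed response.

Apply Lemma 2(b,c) to $F$ and to $R$ separately. For every $Z$,
$$F(Z)\ge F(W)-\langle B,Z-W\rangle-\delta\|Z\|^2-\omega, \tag{16}$$
$$R(Z)\ge R(W')+\langle B',Z-W'\rangle-\delta\|Z\|^2-\omega. \tag{17}$$
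By Fenchel duality, replacing $F$ with $\ell_{\alpha^\circ}$ leaves the minimum in Step 3 unchanged. Hence (16) also holds with $\ell_{\alpha^\circ}(Z)$ on the left.

Taking $Z=2W-W'$ in (16) and using (3) and (15), we find
$$F(W')-F(W)+\langle B,W'-W\rangle\le F(W')+F(2W-W')-2F(W)+C\omega\le C\Delta\sqrt{K/T}+C\omega. \tag{18}$$

Now let $Z$ minimize $\max\{\ell_{\bar\alpha},\ell_{\alpha^\circ}\}+R$, with minimum value $\underline P$. Then $0\le D(\bar\alpha)\le\underline P\le P^*$. By the minimax theorem and concavity of $\ell_\alpha$ in $\alpha$, the new dual point has value at least $\underline P$.

Since $\ell_{\bar\alpha}(Z)+R(Z)-D(\bar\alpha)\le\Delta$, Lemma 1 gives $\|Z-\bar B\Sigma/\lambda\|^2\le2K\Delta$ for some $\Sigma\in\mathcal S$. Also $R^*(\bar B)=\ell_{\bar\alpha}(0)-D(\bar\alpha)\le m$. Therefore $\|\Pi Z\|^2\le2K\Delta$ and $\|Z\|^2\le8Km$.

Add (17) to the version of (16) for $\ell_{\alpha^\circ}$, and then use (18):
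$$\underline P\ge P(W')+\langle B'-B,\Pi(Z-W')\rangle-C\Delta\sqrt{K/T}-C\omega .$$
By (15), the inner product has absolute value at most $C\Delta\sqrt{K/T}$. So the new gap is at most $C\Delta\sqrt{K/T}+C\omega$. This is at most $\Delta/2$ when $C_1$ is large and $c$ is small. ∎

### B.6 Proof of Theorem 8

Suppose $X$ has $k$ orthonormal columns and $\|y\|^2\le2$. Then $\frac12\|X^\top w-y\|^2$ is an admissible squared-loss objective with $h=1$. To see this, choose an orthogonal $Q$ such that $Q^\top y$ has equal entries. Use the columns of $\sqrt kXQ$ as features and the entries of $\sqrt kQ^\top y$ as labels.

In each instance we exhibit $W^*,B^*$ with $-B^*\in\partial F(W^*)$ and $B^*\in\partial R(W^*)$. Then $W^*$ is optimal. By Lemma 1, for every $W$ there is $\Sigma\in\mathcal S$ with
$$P(W)-P^*\ge\big[F(W)-F(W^*)+\langle B^*,W-W^*\rangle\big]+\tfrac\lambda2\|W-B^*\Sigma/\lambda\|^2 , \tag{19}$$
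and the bracket is nonnegative.

**(a)** Let $n=m-1$, $\lambda=1$, $t=1/(m+1)$ and $\theta=t/(2\sqrt n)$. Put $U=[\xi_0,A_2]$, with columns $u_1,\dots,u_m$. Define
$$f_1(w)=\tfrac12(u_1^\top w-1)^2+\tfrac12\|A_1^\top w-\theta e_1\|^2,\qquad f_i(w)=\tfrac12(u_i^\top w-1)^2\quad(i\ge2).$$
The vector $v=2\theta\sum_{k=1}^n(-1)^kz_{2k}$ satisfies $A_1^\top v=\theta e_1$ and $\|v\|=t$. With $a=A_2^\top v$, set
$$W^*=U\begin{pmatrix}t&a^\top\\ a&tI\end{pmatrix},\qquad B^*=-\nabla F(W^*)=(1-t)U=mt\,U .$$
The block matrix is positive semidefinite with trace $mt$. Every $\Sigma\in\mathcal S$ attains $R^*(B^*)$, so Lemma 1 gives $B^*\in\partial R(W^*)$.

Let $r_1=\|Z_1^\top w_1-\theta e_1\|$ and $r_2=\operatorname{dist}(w_1,\operatorname{range}U)$. By (19), the error is at least $(r_1^2+r_2^2)/2$.

Choose the instance by Lemma 13, so that $w_1\perp z_{2n}$. The vector $\zeta=\sum_{k=1}^n(-1)^{k-1}z_{2k-1}$ has norm $\sqrt n$ and is orthogonal to $\xi_0,z_2,\dots,z_{2n-2}$. Hence
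$$|\langle\zeta,w_1\rangle|\le\sqrt n\,r_2,\qquad |\langle\zeta,w_1\rangle-\theta|\le\sqrt n\,r_1 .$$
So $r_1+r_2\ge\theta/\sqrt n$, and the error is at least $\theta^2/(4n)=1/(16(m^2-1)^2)$.

**(b) and (c)** Give all tasks after the second zero features and zero labels. Deleting their columns does not increase $P$, so we may assume $m=2$. Let $n=4T+9$.

- For (b), take $\lambda=1/\kappa$ and $\vartheta>0$ with $\cosh\vartheta=1+2\lambda$.
- For (c), take $\lambda=1$ and $\vartheta=0$.

Define $\gamma_1,\dots,\gamma_{2n}>0$ by
$$\gamma_{2n+1}=0,\qquad \gamma_{j-1}+\gamma_{j+1}=2\gamma_j\cosh\vartheta\quad(2\le j\le2n),\qquad \|\gamma\|=\lambda/2 .$$
The sequence is convex and decreasing, so $\gamma_{j-1}-\gamma_{j+1}\ge2\gamma_{2n}$. Solving the recurrence gives $\gamma_j\le2ne^{2n\vartheta}\gamma_{2n}$. Therefore
$$\gamma_{2n}^2\ge\frac{\lambda^2e^{-4n\vartheta}}{32n^3}. \tag{20}$$

Let $\hat b_1=\sum_{j\text{ odd}}\gamma_jz_j$ and $\hat b_2=\sum_{j\text{ even}}\gamma_jz_j$. Set
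$$b_1^*=\hat b_1+\|\hat b_2\|\xi_0,\qquad b_2^*=\hat b_2+\|\hat b_1\|\xi_0,\qquad w^*=\frac{b_1^*+b_2^*}{2\lambda}.$$
The columns of $B^*$ both have norm $\lambda/2$, and their inner product is nonnegative. So $\frac12\mathbf 1\mathbf 1^\top$ attains $R^*(B^*)$, and $B^*\in\partial R(W^*)$ for $W^*=(w^*,w^*)$. Moreover $\|w^*\|\le1/2$. For $j\ge2$, the inner product $\langle z_j,w^*\rangle$ equals $-\gamma_j$ in (b) and $0$ in (c).

Let $X_i=[\xi_0,A_i]$. The local objectives are as follows.

- In (b), take $f_i(w)=\frac12\|X_i^\top w-y_i\|^2$ with $y_i=X_i^\top(w^*+b_i^*)$. Then $\|y_i\|\le1$ and $\nabla f_i(w^*)=-b_i^*$.
- In (c), take $y_i=X_i^\top w^*$, and let $f_i(w)$ be the average of $|\langle s,X_i^\top w-y_i\rangle|$ over $s\in\{\pm1\}^{n+1}$. Khintchine's inequality gives $f_i(w)\ge\|X_i^\top(w-w^*)\|/\sqrt3$. Since $\|b_i^*\|=1/2$, it follows that $-b_i^*\in\partial f_i(w^*)$. Here $h_i=L=1$.

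In both cases $y_i$ has at most two nonzero entries and does not depend on $O_1,O_2$. In particular, the labels in (c) have absolute value at most one, and Lemma 13 applies. Choose the instance it provides.

In (19), one diagonal entry $\sigma_{ii}$ of $\Sigma$ is at least $1/2$. Consider the indices $j\in(n,2n]$ whose parity is opposite to that of $i$. There are at least $n/3$ of them. The corresponding vectors $\zeta_j=(\xi_j+\xi_{j+1})/\sqrt2$ are orthonormal, and they are orthogonal to $w_i$ and to $b^*_{3-i}$. They satisfy
$$|\langle\zeta_j,b_i^*\rangle|=\tfrac12(\gamma_{j-1}-\gamma_{j+1})\ge\gamma_{2n}.$$
By (19) and (20),
$$P(W)-P^*\ge\frac\lambda2\cdot\frac n3\cdot\frac{\gamma_{2n}^2}{4\lambda^2}\ge\frac{\lambda e^{-4n\vartheta}}{768n^2}.$$
This is (c). For (b), use $\vartheta\le2/\sqrt\kappa$ and $n^2\le\kappa e^{2n/\sqrt\kappa}$. ∎
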